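# On the Number of Neurons with Binary Weights Needed to Learn a Single One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a neuron with weights in {0,1} to Boolean examples is NP-hard as soon as an example may contain four ones. We ask how large a network of such neurons must be before the examples produced by a single one can be fitted efficiently. The answer depends on the heaviness $H$, the largest number of ones in an example. Up to logarithmic factors it is $H^{3/4}$.

Above this width, a polynomial-time algorithm fits almost all examples with one hidden layer. Below it, no polynomial-time algorithm fits even 51% of them unless NP = RP. This holds for every depth, and even if any two examples share at most a single one.

We also determine what inhibition saves. The critical width drops to $H^{2/3}$ if negative weights are allowed after the first layer, and to $H^{1/2}$ if the first layer may also use the weight $-1$. For fitting all examples it is $H$ in each of the three models.

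> It is futile to do with more what can be done with fewer.
>
> —WILLIAM OF OCKHAM (c. 1323) *Summa Logicae*

## 1 Introduction

A common remedy for a hard training problem is to train a network larger than the one that produced the data. We study how much larger it must be when the data come from a single neuron with binary weights.

Pitt and Valiant [14] proved that the consistency problem for this neuron is NP-complete. Schmitt [18] classified the problem by the heaviness and the coincidence of the examples. It is solvable in linear time for heaviness 3, and NP-complete for heaviness 4 and coincidence 1. His aim was to find necessary and sufficient conditions for efficient learning, and he named the architecture as one direction for further work. His reduction excludes only a single neuron that makes no error.

Stronger hardness results have since been obtained for other learning problems. Guruswami and Raghavendra [7] and Feldman et al. [6] showed that it is NP-hard to find a neuron that does noticeably better than guessing, if a small fraction of the examples is mislabeled. Khot and Saket [9] proved a similar result for any function of a constant number of neurons, when the data come from an intersection of two halfspaces. These theorems hold against real weights, so they cannot extend to our setting. Examples from one noiseless neuron are fitted by a real weight vector through linear programming.

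We determine the width at which training becomes efficient, for all sufficiently large heaviness and up to logarithmic factors. At this width the attainable agreement passes from nearly one half to nearly one. The exponent is $3/4$, $2/3$ or $1/2$, depending on where negative weights are allowed. In all three cases one excitatory neuron represents the data perfectly, so the benefit of inhibition is purely computational. We know of no earlier matching bounds of this kind.

The lower bounds with exponents $3/4$ and $2/3$ start from Khot's 2-to-1 conjecture [8], which is proved with perfect completeness in the recent preprint [13]. The other lower bounds start from the PCP theorem.

Section 2 states the results. Section 3 contains the reductions and Section 4 the algorithms. Section 5 discusses what remains open.

## 2 Definitions and Main Results

### 2.1 Networks

A *neuron* with weight vector $v$ and threshold $\theta$ fires on $x\in\{0,1\}^n$ if $v\cdot x\ge\theta$. Let $\mathcal B$ be the class of neurons with $v\in\{0,1\}^n$. A *network of width $k$* computes

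$$F(x)=G(h_1(x),\dots,h_k(x)),$$

where the $h_i$ are neurons and the Boolean function $G$ represents all later layers. We distinguish three classes.

- The *excitatory* networks $\mathcal E_k$ have $h_i\in\mathcal B$ and monotone $G$.
- The *mixed* networks $\mathcal M_k$ have $h_i\in\mathcal B$ and arbitrary $G$.
- The *ternary* networks $\mathcal T_k$ have first-layer weights in $\{-1,0,1\}$ and arbitrary $G$.

Thus $\mathcal E_k\subseteq\mathcal M_k\subseteq\mathcal T_k$. Every layered network of neurons from $\mathcal B$ with at most $k$ neurons in its first layer belongs to $\mathcal E_k$.

### 2.2 Examples

An *example* is a vector $x\in\{0,1\}^n$ labeled positive or negative. Following [18], the *heaviness* of an example set is the largest number of ones in an example. Its *coincidence* is the largest inner product of two different examples.

### 2.3 Consistency Problems

For a class of networks $\mathcal N$ and $\alpha\le1$ we consider the following problem.

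> $(\mathcal N,\alpha)$-CONSISTENCY WITH HEAVINESS $H$
>
> INSTANCE: An example set $S$ of heaviness at most $H$ that is consistent with some neuron in $\mathcal B$. The neuron is not given.
>
> TASK: Find $F\in\mathcal N$ that agrees with at least $\alpha|S|$ examples.

The parameters $H$, $k$ and $\alpha$ are fixed. We call the problem *easy* if it has a randomized polynomial-time algorithm, and *hard* if such an algorithm would imply NP = RP.

### 2.4 Main Results: Critical Widths for Consistency Problems

There is an absolute constant $c$ such that the following theorems hold for every $0<\varepsilon<1/2$ and all $H\ge H_0(\varepsilon)$.

**Theorem 1** *For $k\le H^{3/4}/\log^cH$, $(\mathcal E_k,\frac12+\varepsilon)$-CONSISTENCY WITH HEAVINESS $H$ is hard, even for coincidence 1. For $k\ge H^{3/4}\log^cH$, $(\mathcal E_k,1-\frac1H)$-CONSISTENCY WITH HEAVINESS $H$ is easy. The network found has one hidden layer and all its weights are in $\{0,1\}$.*

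The next two theorems measure the effect of negative weights.

**Theorem 2** *The same bounds hold for $\mathcal M_k$ with exponent $2/3$ in place of $3/4$. The network found has one hidden layer and integer output weights.*

**Theorem 3** *The same bounds hold for $\mathcal T_k$ with exponent $1/2$. The network found has one hidden layer and all its weights are in $\{-1,0,1\}$.*

The three classes behave alike when no error is tolerated.

**Theorem 4** *Let $\mathcal N$ be $\mathcal E_k$, $\mathcal M_k$ or $\mathcal T_k$. Then $(\mathcal N,1)$-CONSISTENCY WITH HEAVINESS $H$ is NP-hard for $k\le H/(c\log H)$, and solvable in deterministic polynomial time for $k\ge cH\log H$.*

The hardness statements of Theorems 1 to 4 are Theorems 13, 12, 7 and 8, respectively. The algorithms are given in Theorems 15 and 16.

Theorems 1 to 3 also describe distribution-free learning. For fixed $H$ and $k$, each class has $2^{O(n)}$ members on the relevant inputs, so agreement on a large sample generalizes, as in [3]. Conversely, a learning algorithm can be run on the uniform distribution over $S$.

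## 3 Hard Consistency Problems

Put $\lambda=\lceil\log_2H\rceil$. We write $A\lesssim B$ if $A\le\lambda^{c_0}B$ for an absolute constant $c_0$ and all large $H$. Except in Lemma 5, $o(1)$ refers to $H\to\infty$, uniformly in the instance and the network. We use two standard inequalities, in which $C$ is an absolute constant.

**(B)** *Bernstein.* A sum of independent variables in $[0,r]$ with mean $\mu$ is within $C(\sqrt{\mu r\lambda}+r\lambda)$ of $\mu$, except with probability $H^{-5}$.

**(KR)** *Kolmogorov–Rogozin* [16]. If none of $m$ independent integer variables takes any value with probability above $1-\xi$, then their sum takes no value with probability above $C/\sqrt{\xi m}$.

### 3.1 From Distributions to Example Sets

Our reductions produce $n_0$ *symbols* and two efficiently samplable distributions, positive and negative, on multisets of between 2 and $H$ symbols. The network has $K$ inputs for each symbol, called its *copies*. Every occurrence of a symbol is replaced by an independent uniformly random copy.

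We regard the resulting multiset as a vector in $\mathbb N^n$, on which neurons act as before. The *advantage* of $F$ is its mean on the positive distribution minus its mean on the negative one.

**Lemma 5** *Let $\mathcal N\subseteq\mathcal T_k$. Suppose that a reduction of this form from an NP-hard promise problem has the following properties.*

1. *On yes-instances, some $\{0,1\}$-weighting of the symbols and some threshold classify all multisets correctly.*
2. *On no-instances, for every $K$, every $F\in\mathcal N$ has advantage at most $\varepsilon$.*

*Then $(\mathcal N,\frac12+\varepsilon)$-CONSISTENCY WITH HEAVINESS $H$ is hard, even for coincidence 1.*

**Proof.** By adding unused symbols we may assume that $n_0$ is large. Let $K=n_0^2$, so that $n=n_0^3$. Draw $m=\lceil n\log n\rceil$ examples, choosing each label by a fair coin.

On multisets of size at most $H$, the class $\mathcal T_k$ has at most $3^{kn}(2H+2)^k2^{2^k}=2^{O(n)}$ members. For a no-instance, Hoeffding's inequality therefore shows that with high probability no $F\in\mathcal N$ agrees with more than $(\frac12+\frac23\varepsilon)m$ draws.

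Delete every draw that repeats an input or shares two inputs with another draw. The expected number of deletions is at most $mH^2/K+m^2H^4/K^2$, which is $o(m)$ as $n_0\to\infty$. What remains is a set of Boolean examples with coincidence at most 1.

For a yes-instance this set is consistent with a neuron in $\mathcal B$. For a no-instance, with high probability no member of $\mathcal N$ reaches agreement $\frac12+\varepsilon$ on it. An algorithm for the consistency problem would thus give NP $\subseteq$ BPP, and hence NP = RP. □

### 3.2 Ternary Networks

Our examples are unions of many *groups*, each of weight exactly 1 under the intended solution. Other weight vectors accumulate errors from group to group. A similar amplification by adding equations appears in [7].

The PCP theorem [1] and Schaefer's local reduction [17] give a constant $0<\kappa\le1/10$ for which the following is NP-hard. Given an instance of POSITIVE 1-IN-3SAT, decide whether it is satisfiable or every assignment violates at least a $10\kappa$ fraction of its clauses.

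Take a symbol $\top$, and symbols $a,\bar a$ for each variable $a$. To draw a group, pick a random clause $\{a,b,c\}$ and then one of

$$\{\top\},\quad\{a,b,c\},\quad\{a,\bar a\},\quad\{b,\bar b\},\quad\{c,\bar c\}$$

uniformly. Given a satisfying assignment, put weight 1 on $\top$ and on the true literals. Then every group has weight 1.

**Lemma 6** *For a no-instance and $v\in\{-1,0,1\}^n$, the weight of a random group takes no nonzero value with probability above $1-\kappa$.*

**Proof.** The group $\{\top\}$ shows that such a value is $\pm1$. After negating $v$ if necessary, it is 1. By averaging, fix one copy of every symbol so that a random group still has weight 1 with probability above $1-\kappa$.

For more than a $1-5\kappa$ fraction of the clauses, all five groups then have weight 1. The equation $v_a+v_{\bar a}=1$ forces $v_a\in\{0,1\}$. So setting $a$ true exactly when $v_a=1$ satisfies all these clauses, a contradiction. □

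**Theorem 7** *The hardness statement of Theorem 3 holds.*

**Proof.** Let $t=\lfloor H/3\rfloor$. A negative example is the sum of $t-1$ independent groups, and a positive example has one more.

Consider a no-instance and a neuron that gives a group nonzero weight with probability $p>0$. By Lemma 6, (KR) applies with $\xi=\kappa p$. The last group can change the neuron's output only if it has nonzero weight and the others sum to within 3 of the threshold. This has probability $O(p/\sqrt{\kappa pt})=O(H^{-1/2})$.

Every $F\in\mathcal T_k$ therefore has advantage $O(k/\sqrt H)$, and Lemma 5 applies. □

**Theorem 8** *The hardness statement of Theorem 4 holds.*

**Proof.** Use $3^kH$ copies of each symbol. Take all repetition-free sums of $t$ groups as positive examples, and all those of $t-1$ groups as negative examples. This set has polynomial size. For a yes-instance it is consistent with a neuron in $\mathcal B$.

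Consider a no-instance and $F\in\mathcal T_k$. For every symbol, keep $H$ copies that no first-layer neuron distinguishes by weight. Call a neuron *sensitive* if it gives $\top$ nonzero weight. By Lemma 6 and random choice, there is a list of $s=O(\log H)$ groups such that every sensitive neuron weighs one of them differently from $\{\top\}$.

Take each listed group an independent uniform number of times between 0 and $\lfloor(t-1)/s\rfloor$. Fill up to $t-1$ groups with $\{\top\}$, using fresh copies throughout. Adding one more $\top$ changes the output of a neuron only if the neuron is sensitive and its sum has one particular value. This has probability at most $s/(t-1)$.

If $k<(t-1)/s$, some negative and some positive example have the same first-layer outputs. So $F$ is not consistent. □

### 3.3 Groups of Many Sizes

The larger exponents require groups of many sizes. A *2-to-1 game* has left vertices with labels in $\Sigma$, right vertices with labels in $\Gamma$, and a multiset of constraints $(u,z,\pi)$. Each map $\pi:\Sigma\to\Gamma$ has fibers of size at most two. The constraint is satisfied if $\pi$ maps the label of $u$ to the label of $z$. We use the following two results.

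**Fact A** [13]. *For every rational $\delta\in(0,1)$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable 2-to-1 games from those in which no labeling satisfies more than a $\delta$ fraction of the constraints.*

For a function on a product space with orthogonal (Efron–Stein) decomposition $f=\sum_Tf_T$, put $\mathrm{Inf}_i^{\le d}(f)=\sum_{T\ni i,\,|T|\le d}\|f_T\|_2^2$.

**Fact B.** *Fix a pair of finitely valued random variables with maximal correlation at most $\rho<1$, and fix $\eta>0$. There are $d$ and $\tau>0$ with the following property. Let $(X,Y)$ consist of any number of independent copies of the pair. Let $f,g$ take values in $[0,1]$, and suppose $\mathrm{Inf}_i^{\le d}(f)\le\tau$ for all $i$. Then, with $\mu=\mathbb Ef(X)\,\mathbb Eg(Y)$,*

$$\mu^{1/(1-\rho)}-\eta\ \le\ \mathbb E[f(X)g(Y)]\ \le\ \mu^{1/(1+\rho)}+\eta .$$

Fact B is Mossel's Gaussian bound for two functions [11], in its form for low-degree influences. We have estimated the Gaussian probabilities in it by hypercontractivity [12] and reverse hypercontractivity [4].

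**Parameters.** Let $r=80000\lambda^2$. Let $M$ be the largest power of two with $M^2\le H/(5r\lambda)$, and put

$$N=M^2,\qquad Q=\{8,16,32,\dots,M\}.$$

Note that $N\le H\lesssim N$ and $|Q|<\lambda$.

**Symbols.** The symbols are $\top$ and all pairs $(u,A)$, where $u$ is a left vertex and $A\subseteq\Sigma$. We call a random copy of $\top$ a *constant*. For each constraint, fix an injection $\iota:\Sigma\to\Gamma\times\{1,2\}$ whose first component is $\pi$.

**Frames.** A *frame* consists of the right vertex $z$ of a random constraint and, for each $q\in Q$, a partition $\Gamma=T_{q,1}\cup\dots\cup T_{q,q}$. Every label chooses its part uniformly and independently.

**Cells and groups.** Given a frame, a *$(q,j)$-cell* is drawn as follows, with $p=1/(qr)$.

1. Pick a random constraint $(u,z,\pi)$ at $z$.
2. Distribute $T_{q,j}\times\{1,2\}$ over sets $A_1,\dots,A_r$. Independently for each $\gamma\in T_{q,j}$, put $(\gamma,1)$ and $(\gamma,2)$ into the same uniformly chosen set with probability $p$. Otherwise put them into a uniformly chosen ordered pair of different sets.
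3. Output random copies of the $r$ symbols $(u,\iota^{-1}(A_i))$.

A *$q$-group* is the sum of independent $(q,j)$-cells, one for each $j=1,\dots,q$.

**Examples.** Draw one frame. For each $q\in Q$, draw $m_q$ uniformly from $\{2N/q+1,\dots,3N/q\}$. A positive example is the sum of $m_q$ independent $q$-groups for every $q$, together with $3N-\sum_qm_q$ constants. A negative example has one constant fewer. The size is at most $3Nr\lambda\le H$.

Suppose that the game is satisfiable. Give weight 1 to $\top$ and to those $(u,A)$ for which $A$ contains the label of $u$. A $(q,j)$-cell then has weight 1 if $T_{q,j}$ contains the label of $z$, and weight 0 otherwise. So every group has weight 1, and the threshold $3N$ classifies all examples correctly.

From now on the game is a no-instance, with $\delta$ sufficiently small in terms of $H$. For $v\in\{0,1\}^n$ and a fixed frame, define

- $b_{q,j}$ as the expected weight of a $(q,j)$-cell,
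- $\beta_q=\sum_jb_{q,j}$ as the expected weight of a $q$-group,
- $\beta_1\le1$ as the expected weight of a constant.

We call $v$ *even* in the frame if

$$b_{q,j}\le\frac{3\beta_q}{2q}+H^{-3}\qquad\text{for all }q\in Q\text{ and all }j. \tag{1}$$

The intended solution concentrates the weight of a group in one cell. The next lemma says that no weight vector can do so in a no-instance. Its decoding argument follows Dinur, Mossel and Regev [5].

**Lemma 9** *Every $v\in\{0,1\}^n$ is even in a random frame with probability at least $1-H^{-2}$.*

**Proof.** Fix $q$, $j$ and $z$, and let $T=T_{q,j}$ be random. The set $A_1$ contains $(\gamma,1)$ with probability $p$, and likewise $(\gamma,2)$. It contains both with probability $\frac1q\cdot p\cdot\frac1r=p^2$. Hence $A_1$ has the $p$-biased product distribution.

The event that $A_1$ meets $\{\gamma\}\times\{1,2\}$ has probability at most $2p$. It implies the event $\gamma\in T$, which has probability $rp$. The squared correlation of two nested events is at most the ratio of their probabilities. So the maximal correlation between the $\gamma$-coordinates of $A_1$ and $T$ is at most $\rho=\sqrt{2/r}=1/(200\lambda)$.

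Take $d,\tau$ from Fact B with $\eta=H^{-8}/10$, valid for all $q\in Q$. They depend only on $H$. Let $f_u(A)$ be the average of $v$ over the copies of $(u,A)$. On $(\{0,1\}^2)^\Gamma$ define

$$f_z(A)=\tfrac12\Big(H^{-4}+\mathbb E_{(u,z,\pi)}\,f_u(\iota^{-1}(A))\Big).$$

Suppose that, with probability at least $H^{-3}$ over $z$, some $\gamma$ has $\mathrm{Inf}_\gamma^{\le d}(f_z)>\tau$. Give each such $z$ the label $\gamma$. By convexity, at least a $\tau/2$ fraction of the constraints at $z$ satisfy

$$\frac\tau2\le\mathrm{Inf}_\gamma^{\le d}(f_u\circ\iota^{-1})\le\sum_{\sigma\in\pi^{-1}(\gamma)}\mathrm{Inf}_\sigma^{\le2d}(f_u).$$

The influences on the right refer to the $p$-biased distribution, which does not depend on the constraint. At most $8d/\tau$ labels $\sigma$ have $\mathrm{Inf}_\sigma^{\le 2d}(f_u)\ge\tau/4$. Labeling $u$ with a random one of them satisfies an expected fraction at least $H^{-3}\tau^2/(16d)$ of the constraints. We choose $\delta$ smaller than this, so the supposition is false.

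Now let all these influences of $f_z$ be at most $\tau$, and put $\alpha=\mathbb Ef_z\ge H^{-4}/2$. Let $E$ be an event determined by $T$, with probability $\nu\ge H^{-3}$. Since $\alpha\nu\ge H^{-8}$ and $H^{16\rho}<1.06$, Fact B gives

$$0.8\,\alpha<\mathbb E[f_z(A_1)\mid E]<1.2\,\alpha .$$

Apply this to the events that $\mathbb E[f_z(A_1)\mid T]$ is above $1.2\alpha$ or below $0.8\alpha$. It follows that

$$\mathbb E[f_z(A_1)\mid T]=\tfrac12\big(H^{-4}+b_{q,j}/r\big)$$

lies in $[0.8\alpha,1.2\alpha]$ except with probability $2H^{-3}$.

If this holds for all $j$, each of these $q$ numbers is at most $3/2$ times their average, which gives (1). The total failure probability is at most $(|Q|+4M)H^{-3}\le H^{-2}$. □

We shall expose most of an example and keep a few groups random. Fix a frame and integers $0\le M_q\le M$ and $1\le W\le\lambda$. A *core* $x^0$ is obtained by drawing the $m_q$ and summing $m_q-M_q$ independent $q$-groups for each $q$, together with $3N-W-\sum_qm_q$ constants. It contains at least $N/q$ groups for each $q$, and at least $N$ constants.

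The weight of a core is spread out for two reasons. A neuron that values groups and constants differently is affected by the choice of the $m_q$. A neuron that values them alike accumulates noise.

**Lemma 10** *Let $v\in\{0,1\}^n$ be even, and let $I$ be an interval of length $\Delta\ge1$.*

*(a) If $q\in Q$, $\beta\ge\max(\beta_1,\beta_q)$ and $|\beta_q-\beta_1|\ge\beta/4>0$, then*

$$\Pr[v\cdot x^0\in I]\lesssim\frac qN\Big(1+\frac\Delta\beta\Big).$$

*(b) If $\beta_1>0$, then $\Pr[v\cdot x^0\in I]\lesssim\Delta/\sqrt{\beta_1N}$.*

**Proof.** (a) Fix all groups of the other sizes. Generate the cores for all $N/q$ values of $m_q$ from initial segments of one sequence of $q$-groups and one sequence of constants. Let $Z_i$ be the weight of the $i$-th core.

Then $Z_{i+s}-Z_i$ is the weight of $s$ groups minus the weight of $s$ constants. Its mean has absolute value at least $s\beta/4$. By (B), it is within $2C(\sqrt{s\beta r\lambda}+r\lambda)$ of its mean for all $i,s$, except with probability $2H^{-3}$.

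In that case $|Z_{i+s}-Z_i|>\Delta$ whenever $s\ge s_0$, for some $s_0=O((\Delta+r\lambda)/\beta)$. So at most $s_0+1$ of the $N/q$ values lie in $I$.

(b) If $\beta_1\le1/2$, apply (KR) to $N$ of the constants. If $\beta_1>1/2$ and $\beta_8\notin[\frac34\beta_1,\frac43\beta_1]$, apply (a) with $q=8$ and $\beta=\max(\beta_1,\beta_8)$.

Otherwise $3/8\le\beta_8\le4/3$. Some $j$ has $b_{8,j}\ge3/64$, and (1) gives $b_{8,j}\le1/2$. The weight of an $(8,j)$-cell is an integer in $[0,r]$, so it is nonzero with probability between $3/(64r)$ and $1/2$. Apply (KR) to $N/8$ such cells. □

The next lemma allows one group to be drawn from a distribution tailored to the network.

**Lemma 11** *Let $\mu_1,\dots,\mu_s$ be finite distributions, and let $\phi_i$ be a probability density with respect to $\mu_i$. Independently for each $i$, form the multiset of $m$ samples from $\mu_i$ and one from $\phi_i\mu_i$. Put $V=\sum_i\mathrm{Var}_{\mu_i}(\phi_i)/m$. The result is within total variation distance $\sqrt{e^V-1}$ of taking $m+1$ samples from each $\mu_i$.*

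**Proof.** Insert each special sample at a uniformly random position. The $i$-th sequence then has likelihood ratio $\frac1{m+1}\sum_l\phi_i(e_l)$ with respect to $\mu_i^{m+1}$. Its second moment is $1+\mathrm{Var}(\phi_i)/(m+1)$. The joint likelihood ratio thus has variance at most $e^V-1$, and Cauchy–Schwarz gives the claim. □

### 3.4 Mixed and Excitatory Networks

By Lemma 5 it suffices in both proofs to show that $F$ has advantage $o(1)$. By Lemma 9, all $k\le H$ first-layer vectors are even in all but a $1/H$ fraction of the frames. We fix such a frame.

Against mixed networks, we add a group that no neuron near its threshold can see.

**Theorem 12** *The hardness statement of Theorem 2 holds.*

**Proof.** Choose $q\in Q$ within a factor 2 of $N^{1/3}$. Draw a core with $W=1$, $M_q=\lambda q$, and $M_{q'}=0$ for $q'\ne q$. Adding $M_q$ independent $q$-groups gives a negative example $x^-$. Adding one more gives the positive distribution up to distance $q/N$, since it merely shifts $m_q$ by one.

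Call a first-layer neuron $(v,\theta)$ *critical* if

$$|v\cdot x^0+M_q\beta_q-\theta|\le\Delta:=\lambda^4\big(1+\beta_q+\sqrt{q\beta_q}\big).$$

By (B), except with probability $o(1)$, the core determines the outputs of all other neurons. These outputs are the same whether $M_q$ or $M_q+1$ groups are added.

We claim that every neuron satisfies

$$\frac{\beta_q}q\,\Pr[\text{critical}]\lesssim N^{-2/3}. \tag{2}$$

If $\beta_q>2\beta_1$, Lemma 10(a) shows that the left side is $\lesssim(\beta_q+\Delta)/N\lesssim q/N$, because $\beta_q\le qr$. If $0<\beta_q\le2\beta_1$, then $\Delta\lesssim\sqrt q$, and Lemma 10(b) shows that it is $\lesssim1/\sqrt{qN}$. This proves (2).

Let $k\le H^{2/3}/\log^cH$ with $c$ large. By Markov's inequality, a $1-o(1)$ fraction of the cores satisfy

$$\sum_{v\text{ critical}}\frac{\beta_q(v)}q\le\frac14.$$

Fix such a core. By (1), each $(q,j)$-cell meets the support of some critical neuron with probability at most $3/8+kH^{-3}\le1/2$.

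Obtain $x^+$ from $x^-$ by adding a $q$-group whose cells are conditioned to avoid these supports. Each of the $q$ densities is at most 2, so it has variance at most 1. Lemma 11 applies with $V\le1/\lambda$. Hence $x^+$ is within distance $o(1)$ of the core plus $M_q+1$ ordinary groups.

Critical neurons have the same sums on $x^+$ and $x^-$. The others have the same outputs with probability $1-o(1)$. Thus $F(x^+)=F(x^-)$ with probability $1-o(1)$, and the advantage is $o(1)$. □

Against excitatory networks, the change need not be invisible. It suffices to turn a positive example into a negative one without switching any neuron off. We remove $|Q|+1$ constants and add one group of each size, chosen so that every neuron near its threshold regains what it has lost.

**Theorem 13** *The hardness statement of Theorem 1 holds.*

**Proof.** Let $k\le H^{3/4}/\log^cH$ with $c$ large. Draw a core with $W=|Q|+1$ and $M_q=M$ for all $q$. Let $x$ be the core plus $M$ independent $q$-groups for every $q$. Let $a$ be the sum of $W$ further constants.

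Then $x^+=x+a$ has the positive distribution. Adding instead one group of each size to $x$ gives the negative distribution, up to distance $\sum_qq/N\le2/M$.

*Endangered neurons.* Call a neuron *endangered* if it fires on $x^+$ but not on $x$. This requires $\theta-W\le v\cdot x<\theta$. It also requires the independent event $v\cdot a>0$, which has probability at most $W\beta_1$.

If $\beta_1\le1/M$, Lemma 10(b) shows that the neuron is endangered with probability $\lesssim\sqrt{\beta_1/N}\le N^{-3/4}$. So with probability $1-o(1)$ no such neuron is endangered.

For a neuron with $\beta_1>1/M$, let $\beta=\beta(v)$ be the maximum of $\beta_q$ over $q\in\{1\}\cup Q$. Let $q(v)$ be the largest such $q$ with $\beta_q\ge\beta/4$. Call the neuron *critical* if

$$v\cdot a>0\qquad\text{and}\qquad\Big|v\cdot x^0+M\sum_{q\in Q}\beta_q-\theta\Big|\le\lambda^4\sqrt{M\beta}.$$

This depends only on $x^0$ and $a$. By (B), with probability $1-o(1)$ every endangered neuron is critical.

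*Counting critical neurons.* Let $P_v$ be the probability that $v$ is critical. Lemma 10(b) gives

$$P_v\lesssim\beta_1\frac{\sqrt{M\beta}}{\sqrt{\beta_1N}}\le M\beta\,N^{-3/4}. \tag{3}$$

We also claim that

$$P_v\lesssim q(v)\,N^{-3/4}. \tag{4}$$

If $\beta\le2\beta_1$ and $q(v)=M$, this follows from (3). Otherwise there is $q'\in Q$ with $q'\le8q(v)$ and $|\beta_{q'}-\beta_1|\ge\beta/4$:

- If $\beta>2\beta_1$, take a size at which the maximum $\beta$ is attained.
- If $\beta\le2\beta_1$, take the successor of $q(v)$ in $\{1\}\cup Q$.

Since $\beta_1\le\min(1,\beta)\le\sqrt\beta$, Lemma 10(a) gives

$$P_v\lesssim\beta_1\frac{q(v)}N\Big(1+\sqrt{M/\beta}\Big)\lesssim\frac{q(v)\sqrt M}N,$$

which is (4).

By (3), (4) and Markov's inequality, with probability $1-o(1)$,

$$\sum_{v\text{ critical}}\Big(\frac1{q(v)}+\frac1{M\beta(v)}\Big)\le\lambda^{-7}. \tag{5}$$

Fix $x^0$ and $a$ satisfying (5). In particular, every critical neuron has $q(v)\in Q$.

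*The added groups.* Put $B=16r\lambda=O(\lambda^3)$. For a cell $e$ define

$$\psi_q(e)=\max\Big\{\frac B{\beta_q(v)}:\ v\text{ critical},\ q(v)=q,\ v\cdot e>0\Big\},$$

where the empty maximum is 0. Write $\mathbb E_{q,j}$ for expectation over a $(q,j)$-cell.

A neuron occurring in this definition has $\beta_q\ge1/(4M)$, so (1) implies $b_{q,j}\le2\beta_q/q$. By (5), $\mathbb E_{q,j}\psi_q\le2B\lambda^{-7}\le1$. Hence

$$\phi_{q,j}=1+\psi_q-\mathbb E_{q,j}\psi_q$$

is a probability density with $\phi_{q,j}\ge\psi_q$. Obtain $x^-$ from $x$ by adding, for every $q$ and $j$, an independent $(q,j)$-cell drawn with this density.

Bounding the squared maximum by the sum of the squares, and using (5) again, we get

$$\frac1M\sum_{q,j}\mathrm{Var}(\phi_{q,j})\le\sum_{v\text{ critical}}\frac{B^2}{M\beta_{q(v)}(v)}\le4B^2\lambda^{-7}=o(1).$$

By Lemma 11, and after averaging over $x^0$ and $a$, the vector $x^-$ is within distance $o(1)$ of the negative distribution.

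*Comparison of outputs.* Let $v$ be critical and $q=q(v)$. An ordinary $(q,j)$-cell meets the support of $v$ with probability at least $b_{q,j}/r$. So the expected number of added cells that meet it is at least

$$\frac B{\beta_q}\sum_j\frac{b_{q,j}}r=16\lambda .$$

By the Chernoff bound, at least $8\lambda\ge W$ of them do, except with probability $H^{-2}$. In that case $v\cdot x^-\ge v\cdot x+W\ge v\cdot x^+$.

A neuron that fires on $x^+$ and is not endangered fires on $x$, and hence on $x^-$. Altogether, with probability $1-o(1)$, every neuron that fires on $x^+$ fires on $x^-$. Since $G$ is monotone, $F(x^+)\le F(x^-)$ in this event. The advantage is therefore at most $o(1)$. □

## 4 Consistency Problems Solvable in Polynomial Time

Each algorithm first uses linear programming to find $y\in[0,1]^n$ and $t$ such that

$$y\cdot x\ge t+\tfrac12\ \text{ on positive examples},\qquad y\cdot x\le t-\tfrac12\ \text{ on negative examples}.$$

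The promised neuron shows that this program is feasible. We then combine randomized rounding [15] with rounding one binary digit at a time, as in [10].

We use Hoeffding's inequality in the following form. A sum of $m$ independent variables, each confined to an interval of length $g$, is within $2g\sqrt{m\lambda}$ of its mean except with probability $2H^{-8}$. For an interval $I$, let $[s]_I$ be the point of $I$ nearest to $s$.

**Lemma 14** *Let $v_1,\dots,v_L$ be weight vectors, $I_1,\dots,I_L$ closed intervals, and $c_1,\dots,c_L$ nonzero numbers. One can randomly construct*

$$L+O\Big(\sqrt{L\lambda}\,\sum_l|c_l|\,|I_l|\Big)$$

*neurons with these weight vectors, together with an affine function of their outputs, such that the following holds. For each fixed $x$, this function is within $1/10$ of $\sum_lc_l[v_l\cdot x]_{I_l}$ except with probability $2H^{-8}$. Its coefficients all have the same absolute value and carry the signs of the $c_l$.*

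**Proof.** Let $g=1/(20\lceil\sqrt{L\lambda}\rceil)$. Let $a_l$ be the left end of $I_l$, and draw $U_l$ uniformly from $(0,1]$. Use the vector $v_l$ with each of the thresholds

$$a_l+(U_l+i)\,g/|c_l|,\qquad i=0,1,\dots,$$

that lies in $I_l$. The number $n_l$ of these neurons that fire is an unbiased rounding of $|c_l|([v_l\cdot x]_{I_l}-a_l)/g$ to a neighboring integer. Apply Hoeffding's inequality to $\sum_l(c_la_l+\mathrm{sign}(c_l)\,g\,n_l)$. □

**Theorem 15** *The algorithmic statements of Theorems 1, 2 and 3 hold.*

**Proof.** Let $J$ be the least integer with $2^J\ge20\sqrt{H\lambda}$. All choices in the construction of weight vectors are made independently for different coordinates.

Obtain $y^{(J)}$ by rounding each entry of $y$, without bias, to a neighboring multiple of $2^{-J}$. Obtain $y^{(j-1)}$ from $y^{(j)}$ by moving every odd multiple of $2^{-j}$ up or down by $2^{-j}$, according to a fair coin. Then

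$$d_j=2^j\big(y^{(j)}-y^{(j-1)}\big)\in\{-1,0,1\}^n$$

has mean zero.

Choose $0\le h\le J$ and put $L=2^h$. Define $u_1,\dots,u_L\in\{0,1\}^n$ by setting coordinate $i$ to 1 in a uniformly random set of $Ly_i^{(h)}$ of them. Then $\mathbb Eu_l=y$ and

$$y^{(J)}=\frac1L\sum_lu_l+\sum_{j>h}2^{-j}d_j. \tag{6}$$

Fix an example $x$, and let $D=\lceil4\sqrt{H\lambda}\rceil$. We shall use $O(H)$ random vectors $v$ with entries in $\{-1,0,1\}$. By Hoeffding's inequality, except with probability $O(H^{-7})$, all of them satisfy $|v\cdot x-\mathbb Ev\cdot x|\le D$, and moreover $|y^{(J)}\cdot x-y\cdot x|\le1/10$. Assume this from now on.

Put

$$P=\frac1L\sum_l[u_l\cdot x]_{[t-5D,\,t+5D]}.$$

In each of the three cases we construct a correction $R$ such that

$$|R|\le2D,\qquad\text{and}\qquad R=\sum_{j>h}2^{-j}d_j\cdot x\quad\text{if }|y\cdot x-t|\le4D. \tag{7}$$

If $|y\cdot x-t|\le4D$, then $P+R=y^{(J)}\cdot x$ by (6). If $y\cdot x>t+4D$, then $P\ge t+3D$ and so $P+R\ge t+D$. The remaining case is symmetric. Hence an output neuron classifies $x$ correctly if it compares $t$ with an estimate of $P+R$ whose error is at most $1/5$.

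*Excitatory networks.* Take $h=J$ and $R=0$. Lemma 14 estimates $P$ with $\lesssim L+\sqrt{LH}\lesssim H^{3/4}$ neurons. The output weights are equal and positive, so they can be scaled to 1.

*Ternary networks.* Take $h=0$ and $R=\sum_{j>0}2^{-j}[d_j\cdot x]_{[-D,D]}$, which satisfies (7). The sum $P+R$ involves $J+1$ vectors, with coefficients of total size at most 2. Lemma 14 estimates it with $\lesssim\sqrt H$ neurons, and the output weights can be scaled to $\pm1$.

*Mixed networks.* Take $L$ within a factor 2 of $H^{1/3}$. Put each coordinate with $y_i<1/L$ into block 0, and every other coordinate into a uniformly random one of the blocks $1,\dots,L$. Let $d_{j,l}$ be the restriction of $d_j$ to block $l$. Write it as $d_{j,l}^+-d_{j,l}^-$ with binary vectors of disjoint support.

For $l\ge1$, the entry $d_{j,l}(i)$ equals $1$ and $-1$ with the same probability $\xi$. We have $\xi\le1/(2L)$, and $\xi=0$ in block 0, so $\xi\le y_i/2$ in all cases. Define a binary vector $e_{j,l}$ whose $i$-th entry is 0 if $d_{j,l}(i)\neq0$, and otherwise is 1 with probability $(y_i/2-\xi)/(1-2\xi)$. Then

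$$v_{j,l}^\pm=d_{j,l}^\pm+e_{j,l}$$

are binary vectors with mean $y/2$ and difference $d_{j,l}$.

With $I=[t/2-3D,\,t/2+3D]$, let $R=R_1+R_0$, where

$$R_1=\sum_{j>h}\sum_{l=1}^L2^{-j}\big([v_{j,l}^+\cdot x]_I-[v_{j,l}^-\cdot x]_I\big),\qquad R_0=\sum_{j>h}2^{-j}\big(d_{j,0}^+\cdot x-d_{j,0}^-\cdot x\big).$$

Each difference has absolute value at most $|d_{j,l}\cdot x|\le D$, so $|R|\le(L+1)D/L\le2D$. If $|y\cdot x-t|\le4D$, every $v_{j,l}^\pm\cdot x$ lies in $I$. This proves (7).

Apply Lemma 14 twice. The sum $P+R_1$ involves $O(LJ)$ vectors, with coefficients of total size at most 3 and intervals of length $O(D)$. It needs $\lesssim\sqrt{LH}$ neurons. The sum $R_0$ involves at most $2J$ vectors, with coefficients of total size at most $2/L$ and the interval $[0,H]$. It needs $\lesssim H/L$ neurons. Both numbers are $\lesssim H^{2/3}$, and the rational output weights can be scaled to integers.

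In all three cases, thresholds can be rounded up to integers and constant neurons removed. Each example is misclassified with probability at most $H^{-2}$. By Markov's inequality, the network errs on at most $|S|/H$ examples with probability at least $1-1/H$. □

**Theorem 16** *The algorithmic statement of Theorem 4 holds.*

**Proof.** Let $J=\lambda+2$, and round $y$ down to $\sum_{j=0}^J2^{-j}v_j$ with binary vectors $v_j$. This changes every $y\cdot x$ by at most $1/4$.

Put $g=1/(5(J+1))$. Use $v_j$ with all thresholds in $(0,H]$ that are multiples of $2^jg$. Then $g$ times the number of firing neurons is within $1/5$ of $\sum_j2^{-j}v_j\cdot x$.

Since $1/4+1/5<1/2$, an output neuron with all weights equal to 1 classifies every example correctly. The width is at most $2H/g=O(H\log H)$. □

## 5 Concluding Remarks

Table 1 summarizes the results. For a single neuron, efficient exact training ends at heaviness 3 [18]. For layered excitatory networks of width $k$, efficient approximate training ends at heaviness $k^{4/3}$, up to logarithmic factors.

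| First-layer weights | Later layers | Fitting 51% or 99% | Fitting all examples |
|---|---|---|---|
| $\{0,1\}$ | monotone | $H^{3/4}$ | $H$ |
| $\{0,1\}$ | arbitrary | $H^{2/3}$ | $H$ |
| $\{-1,0,1\}$ | arbitrary | $H^{1/2}$ | $H$ |

*Table 1: Critical widths, up to logarithmic factors, for examples of heaviness $H$ that are consistent with one neuron with binary weights.*

The lower bounds permit any depth, while the algorithms use one hidden layer. Additional layers therefore save at most logarithmic factors in width.

Two features of the model matter for the lower bounds. Neurons have Boolean outputs, and only the first layer reads the input. If first-layer units passed on their sums, the $O(\log H)$ vectors of Theorem 16 would suffice. We do not know the critical size when later neurons may also read the input.

Two quantitative questions remain. The first is to remove the logarithmic gaps, which we have not tried to optimize. The second is whether the exponents $3/4$ and $2/3$ persist when the heaviness grows like a power of the number of inputs. The algorithms work in that range, but the reduction from 2-to-1 games requires fixed $H$.
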